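\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Decentralized Finite-Sum Optimization with Arbitrary Messages:\\ Bit and Round Lower Bounds in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much $m$ nodes must communicate to minimize a sum of smooth, strongly convex functions on $\R^d$ with condition number $\kappa$. The usual lower bounds restrict either the form of the messages or the number of local oracle calls. We allow arbitrary messages and unlimited local computation. For $\kappa\ge Cm$ and small $\eps$, every protocol needs $\Omega(d\sqrt{m\kappa}\log(1/\eps))$ bits, even if each bit is heard by all nodes. In this broadcast model, a quantized variance-reduced method matches the bound up to an absolute constant when $\eps\le1/\kappa$. For links that carry $B=O(d)$ bits per round and $\kappa\ge C$, we prove that $\Omega((\chi+d/B)\sqrt\kappa\log(1/\eps))$ rounds are necessary on a time-varying network with condition number $\chi$. The same holds on a static network with $\sqrt\chi$ in place of $\chi$. All results assume that $d$ is sufficiently large in terms of the other parameters. We do not estimate this threshold.
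\end{abstract}

\section{Introduction}

\subsection{Decentralized optimization}

Consider the problem
\begin{equation}\label{eq:main}
\min_{x\in\R^d}F(x):=\sum_{i=1}^mF_i(x),\qquad F_i(x)=\frac1n\sum_{j=1}^nf_{ij}(x),
\end{equation}
where $F_i$ is known only to node $i$. If the $F_i$ are $L$-smooth and $\mu$-strongly convex and $\kappa=L/\mu$, gossip methods solve \eqref{eq:main} in $O(\sqrt{\chi\kappa}\log\frac1\eps)$ rounds on static networks and in $O(\chi\sqrt\kappa\log\frac1\eps)$ rounds on time-varying ones \cite{scaman,kovalev}. Here $\chi$ is the condition number of the network.

These rates are called optimal because they match lower bounds for \emph{span algorithms}, in which a node stores and sends only linear combinations of oracle answers. An actual node has more freedom. It owns its data and may send a sketch of its Hessian, a codeword, or any other function of that data. The classical hard functions are explicit, so they can be described in one short message. The span model is also silent on message length: it does not say whether an iteration has to cost $d$ bits.

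\subsection{Variance reduction}

Accelerated variance reduction minimizes a sum of $m$ functions with $O((m+\sqrt{m\kappa})\log\frac1\eps)$ component gradients \cite{katyusha}. Metelev et al.\ \cite{metelev} apply it to the inner sums in \eqref{eq:main} over time-varying networks. Their method ADOM+VR saves oracle calls and keeps the round count $\chi\sqrt\kappa\log\frac1\eps$. Applied to the outer sum, the same technique saves communication, because only one node has to speak in each iteration. This suggests a total of about $d\sqrt{m\kappa}\log\frac1\eps$ bits.

\subsection{Decentralized optimization with arbitrary messages}

Can better coding, together with unlimited local work, improve on either count? We show that in high dimension it cannot. Throughout this list, $\eps$ is below an absolute constant and $d$ is sufficiently large in terms of the other parameters.

$\bullet$ \textbf{Bits.} If $\kappa\ge Cm$, every randomized interactive protocol sends $\Omega(d\sqrt{m\kappa}\log\frac1\eps)$ bits (Theorem~\ref{thm:bits}). For two nodes this reads $\Omega(d\sqrt\kappa\log\frac1\eps)$, whereas the bound of Tsitsiklis and Luo \cite{tl} is $\Omega(d\log\frac1\eps)$.

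$\bullet$ \textbf{Rounds.} If $\kappa\ge C$ and links carry $B=O(d)$ bits per round, every algorithm needs $\Omega((\chi+d/B)\sqrt\kappa\log\frac1\eps)$ rounds on some time-varying network (Theorem~\ref{thm:rounds}). A static analogue holds with $\sqrt\chi$. In particular, the known round lower bounds remain true without the span assumption.

$\bullet$ \textbf{Optimality.} If each transmitted bit is heard by all nodes and $\eps\le1/\kappa$, Algorithm~\ref{alg} attains the bit bound up to an absolute constant. Variance reduction across nodes is therefore optimal among all protocols in this model.

\section{Related Work}

\textbf{Restricted algorithms.} Multi-round lower bounds under span or similar structural assumptions appear in \cite{as,scaman,kovalev}. Finite-sum versions are given in \cite{hendrikx,metelev}. Refinements for global condition numbers are studied in \cite{liu,yarmoshik}. Oracle lower bounds without a span assumption are known \cite{ws,bhsw}, but they do not apply once a node may read its whole function.

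For compressed communication, ADIANA \cite{adiana} already attains the order $d\sqrt{m\kappa}$ in uploaded data. The matching bounds of \cite{he} concern span algorithms that use unbiased compressors. Tyurin \cite{tyurin} proves bandwidth lower bounds for zero-respecting methods with sparsifiers in the nonconvex setting, and names general compressors and algorithms as an open direction.

\textbf{Unrestricted algorithms.} The two-node bound of \cite{tl} was extended to $m$ nodes with point-to-point messages in \cite{ka}. Arjevani and Shamir \cite{as} treat arbitrary protocols with a single round. The bounds of \cite{vww,ghadiri} for linear systems and regression are stated in terms of the dimension, the bit length of the input and the accuracy. To our knowledge, no earlier lower bound for unrestricted multi-round protocols has the factor $\sqrt\kappa$. Table~\ref{tab} compares the results.

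\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Result} & \textbf{Algorithms} & \textbf{Resource} & \textbf{Order}\\ \hline
Lower bound \cite{tl} & arbitrary, $m=2$ & bits & $d$\\
Lower bound \cite{ka} & arbitrary, point-to-point & bits & $md$\\
Lower bound (Th.~\ref{thm:bits}) & arbitrary, broadcast & bits & $d\sqrt{m\kappa}$\\
Upper bound (Th.~\ref{thm:upper}) & broadcast & bits & $d\sqrt{m\kappa}$\\ \hline
Lower bound \cite{kovalev,metelev} & span & rounds & $\chi\sqrt\kappa$\\
Lower bound (Th.~\ref{thm:rounds}) & arbitrary, $B=O(d)$ & rounds & $(\chi+d/B)\sqrt\kappa$\\ \hline
\end{tabular}
\caption{Communication bounds for strongly convex problems, without logarithmic factors. Rounds refer to time-varying networks. Our results require large $d$ and the ranges of $\kappa$ and $\eps$ given in the theorems.}
\label{tab}
\end{table}

\textbf{Borrowed ideas.} Random quadratics whose spectrum reaches down to zero were used for query lower bounds in \cite{bhsw}. Lemma~\ref{lem:mean} is in the spirit of pointer chasing \cite{nw} and can be read as a conditional form of asymptotic freeness \cite{voiculescu}. Lemma~\ref{lem:spectral} is a standard free-probability computation. Revealing a few statistics to reduce conditional variances is the pinning idea of \cite{montanari,rt}. The rotating star is from \cite{kovalev}. The new ingredients are the expansion of posterior means in the order in which nodes speak (Lemma~\ref{lem:order}) and the bound on how far this expansion advances per bit (Lemma~\ref{lem:speed}).

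\section{Notation and Assumptions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x^*$ for the minimizer of $F$.

\begin{assumption}\label{as:f}
Each $F_i$ is $L$-smooth and $\mu$-strongly convex, and each $f_{ij}$ is convex.
\end{assumption}

\begin{assumption}\label{as:scale}
For a known $R>0$, we have $\|x^*\|\le R$ and $\|\nabla F_i(0)\|\le LR$ for all $i$.
\end{assumption}

Assumption~\ref{as:scale} fixes the scale. Without a condition of this kind, no finite number of bits would suffice.

\begin{assumption}\label{as:net}
The graph used in round $t$ supports a gossip matrix $W(t)$, whose off-diagonal entries are nonzero exactly on the edges. It satisfies $W(t)\mathbf1=W(t)^\top\mathbf1=0$ and $\|W(t)u-u\|^2\le(1-\chi^{-1})\|u\|^2$ for all $u\perp\mathbf1$.
\end{assumption}

Each node knows its own function completely, as well as all parameters. It has unlimited memory and computing power, and all nodes share a random seed. Messages and outputs are arbitrary measurable functions of what a node knows. An algorithm has \emph{accuracy $\eps$} if, on every instance satisfying Assumptions~\ref{as:f} and \ref{as:scale}, a designated node outputs $\hat x$ with
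\[
\Pr\big[\|\hat x-x^*\|^2\le\eps R^2\big]\ge\tfrac12 .
\]
We use two communication models.

\textbf{Blackboard protocols.} Nodes write bits, one at a time, on a board that everyone can read. The board and the seed determine who writes next and when to stop. The cost $N_b$ is the worst-case number of bits written. A lower bound in this model also applies when messages are seen only by their recipients. A \emph{phase} is a maximal run of consecutive bits written by one node.

\textbf{Network algorithms.} In each round, every node sends a string of $B$ bits to each of its current neighbors. The strings may differ between neighbors, and the nodes may know the whole graph sequence in advance. The cost $N_c$ is the number of rounds.

\section{Algorithm}

We first give the upper bound that the lower bound will match. Algorithm~\ref{alg} is a form of RandProx \cite{randprox} with node sampling and the random rounding of \cite{qsgd}. We do not claim it as new. We include it so that every bit is accounted for.

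Let $\phi_i=F_i-\frac\mu2\|\cdot\|^2$, $\gamma=(8m\mu L)^{-1/2}$ and $\nu^2=\eps R^2\mu/(12\gamma)$. For $\delta\in\R^d$, let $e\ge0$ be the least integer with $2^e\nu\ge\|\delta\|$. The vector $Q(\delta)$ is obtained by rounding each coordinate of $\delta$, at random and without bias, to an adjacent multiple of $2^e\nu/\sqrt d$.

\begin{algorithm}[h]
\caption{Quantized variance reduction across nodes}\label{alg}
\begin{algorithmic}[1]
\STATE All nodes set $x=0$ and $h_1=\dots=h_m=0$.
\FOR{$\lceil\sqrt{8m\kappa}\,\ln(20\kappa/\eps)\rceil$ iterations}
\STATE All nodes compute $y=\big(x-\frac\gamma m\sum_ih_i\big)/(1+\gamma\mu)$.
\STATE A uniform index $i$ is drawn from the shared seed.
\STATE Node $i$ computes $p_i=\arg\min_p\{\phi_i(p)-\langle h_i,p\rangle+\frac1{8\gamma}\|p-y\|^2\}$.
\STATE Node $i$ writes $\xi=Q(\nabla\phi_i(p_i)-h_i)$.
\STATE All nodes set $h_i\leftarrow h_i+\xi/2$ and $x\leftarrow y-\gamma\xi$.
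\ENDFOR
\STATE \textbf{Output:} $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\kappa\ge8m$, $\eps\le1$ and $d\ge d_0(m,\kappa,\eps)$. Algorithm~\ref{alg} is a blackboard protocol with accuracy $\eps$ and $N_b=O\big(d\sqrt{m\kappa}\,\ln(\kappa/\eps)\big)$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\section{Lower Bounds}

Span lower bounds count the coordinates that have become nonzero. With arbitrary messages, a node can instead reveal a little about many directions at once. We therefore draw the local Hessians at random and follow their conditional means given the transcript. The number of bits limits the size of these means. The fact that nodes speak one at a time limits how they can be chained together.

Below, $c>0$ is a small absolute constant and $C\ge2^{12}$ is a large one.

\subsection{Number of Bits}

\begin{theorem}\label{thm:bits}
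Let $m\ge2$, $n\ge1$, $\kappa\ge Cm$ and $\eps\le2^{-12}$. There is $d_0=d_0(m,\kappa,\eps)$ such that, for $d\ge d_0$, every blackboard protocol with accuracy $\eps$ has
\[
N_b\ge c\,d\sqrt{m\kappa}\,\ln\frac1\eps .
\]
This holds even if all $f_{ij}$ are quadratic and $L$-smooth.
\end{theorem}

\begin{corollary}
For $m\ge2$, $\kappa\ge Cm$, $\eps\le1/\kappa$ and sufficiently large $d$, the optimal cost of a blackboard protocol is $\Theta(d\sqrt{m\kappa}\ln\frac1\eps)$, with absolute constants.
\end{corollary}

\subsection{Number of Rounds}

\begin{theorem}\label{thm:rounds}
For every $\chi\ge24$ there is a time-varying network satisfying Assumption~\ref{as:net} with the following property. Let $n\ge1$, $\kappa\ge C$, $\eps\le2^{-12}$, $K\ge1$, $d\ge d_0(\chi,\kappa,\eps,K)$ and $1\le B\le Kd$. Then every network algorithm with accuracy $\eps$ has
\[
N_c\ge c\Big(\chi+\frac dB\Big)\sqrt\kappa\,\ln\frac1\eps .
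\]
There is also a static network for which the same holds with $\sqrt\chi$ in place of $\chi$.
\end{theorem}

The constant $c$ does not depend on $K$. The theorem thus covers messages made of any fixed number of vectors at any fixed precision. With such messages, nothing improves on the round count of ADOM+ \cite{kovalev} and ADOM+VR \cite{metelev} by more than a constant factor.

\subsection{The Hard Instance}

Both theorems follow from one statement about $k\ge2$ players. Let $k$ divide $d$, and fix a unit vector $b$ and a number $0<z\le1/4$. Player $i$ holds a uniformly random orthogonal projection $P_i$ of rank $d/k$. The projections are independent, and the players want to find
\begin{equation}\label{eq:hard}
x^*=(P_1+\dots+P_k+z\I)^{-1}b .
\end{equation}
Put $s=1-1/k$, and let $\lambda\in(0,1)$ solve $\lambda+1/\lambda=2+z/s$. Since $z/s\le2z\le1/2$ and $\theta^2\le2\cosh\theta-2$, we have
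\begin{equation}\label{eq:lambda}
\lambda\ge\tfrac12,\qquad\lambda\ge e^{-\sqrt{2z}} .
\end{equation}
Define
\[
a_0=\frac1{1+z-\lambda},\qquad a_j=\frac{a_0(-\lambda)^j}{\sqrt s}\quad(j\ge1),\qquad\rho^2=\sum_{j\ge0}a_j^2 .
\]

\begin{theorem}\label{thm:core}
Fix $k$, $z$ and $\beta>0$, and let $d\to\infty$ along multiples of $k$. Then $\|x^*\|\to\rho$ in probability. For each $d$, take a deterministic blackboard protocol with at most $\beta d$ bits, and a vector $\hat x$ determined by its transcript with $\|\hat x\|\le2\rho$. Then
\[
\liminf_{d\to\infty}\Pr\big[\|\hat x-x^*\|\ge\tfrac12\lambda^J\rho\big]\ge\tfrac34
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $J\ge1$ is fixed and every protocol has fewer than $J$ phases;
\item[(b)] $J=4+\lceil3000(\beta+1)/k\rceil$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:core} in Appendix~\ref{app:core} and deduce Theorems~\ref{thm:bits} and \ref{thm:rounds} in Appendix~\ref{app:red}.

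\begin{remark}[Scope]
Some lower limit on $d$ is necessary, since a node can send a whole quadratic in about $d^2$ numbers. Our argument is asymptotic and gives no explicit $d_0$. We prove no matching upper bound for the total number of point-to-point bits when $m>2$, or for rounds when $B\ll d$. We do not treat nonconvex problems or the question about oracle counts raised in \cite{metelev}.
\end{remark}

\appendix
\begin{center}\large\bf Supplementary Material\end{center}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Consider one iteration. Define $p_i$ for every $i$, and let $g_i=\nabla\phi_i(p_i)$ and $\delta_i=g_i-h_i$. The optimality condition for $p_i$ is $y=p_i+4\gamma\delta_i$.

Let $h_i^*=\nabla\phi_i(x^*)$, so that $\mu x^*+\frac1m\sum_ih_i^*=0$. In the formulas below, $x,y,p_i$ are measured from $x^*$, and $h_i,g_i$ are measured from $h_i^*$. We write $\operatorname{avg}$ for the average over $i$ and a superscript $+$ for updated values. Put
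\[
\Psi=\|x\|^2+8\gamma^2\sum_i\|h_i\|^2 .
\]

The rounding variance is at most $(2^e\nu)^2/4$. Hence $\E\|Q(\delta)\|^2\le2\|\delta\|^2+\nu^2$, which gives
\begin{align*}
\E\|x^+\|^2&\le\|y\|^2+\operatorname{avg}\big(-2\gamma\langle y,\delta_i\rangle+2\gamma^2\|\delta_i\|^2\big)+\gamma^2\nu^2,\\
\E\sum_i\|h_i^+\|^2&\le\sum_i\|h_i\|^2+\tfrac12\operatorname{avg}\big(\|g_i\|^2-\|h_i\|^2\big)+\tfrac14\nu^2 .
\end{align*}
Since $x-y=\gamma(\mu y+\operatorname{avg}h_i)$ and $2\gamma\mu\le1$,
\begin{align*}
\|y\|^2&=\|x\|^2-\|x-y\|^2-2\gamma\mu\|y\|^2-2\gamma\operatorname{avg}\langle y,h_i\rangle\\
&\le(1-\gamma\mu)\|x\|^2-2\gamma\operatorname{avg}\langle y,h_i\rangle .
\end{align*}
Cocoercivity of $\nabla\phi_i$ gives $\langle p_i,g_i\rangle\ge\|g_i\|^2/L$. Therefore
\[
-2\gamma\langle y,g_i\rangle\le-\tfrac{2\gamma}L\|g_i\|^2-4\gamma^2\big(\|g_i\|^2-\|h_i\|^2+\|\delta_i\|^2\big).
\]
Combining these four inequalities,
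\begin{align*}
\E\Psi^+&\le\Psi-\gamma\mu\|x\|^2-\operatorname{avg}\big(\tfrac{2\gamma}L\|g_i\|^2+2\gamma^2\|\delta_i\|^2\big)+3\gamma^2\nu^2\\
&\le(1-\gamma\mu)\Psi+3\gamma^2\nu^2 .
\end{align*}
The last step uses $\gamma\ge1/L$, which follows from $\kappa\ge8m$. It makes the averaged term at least $\frac\gamma{mL}\sum_i\|h_i\|^2=8\gamma^3\mu\sum_i\|h_i\|^2$.

We have $\|h_i^*\|\le2LR$, so initially $\Psi\le5\kappa R^2$. As $\gamma\mu=(8m\kappa)^{-1/2}$, at termination
\[
\E\Psi\le\eps R^2/4+3\gamma\nu^2/\mu=\eps R^2/2 .
\]
Markov's inequality gives accuracy $\eps$.

It remains to count bits. A message consists of the exponent $e$ and an integer vector of Euclidean norm at most $2\sqrt d$, hence of $\ell_1$-norm at most $2d$. A signed unary code for this vector takes at most $4d$ bits. Nonexpansiveness of the proximal map gives $\|\delta_i\|\le2\|h_i\|+\|y\|/(4\gamma)$, and $\|Q(\delta)\|\le3\|\delta\|+\nu$ always holds. By induction over the iterations, $e$ is bounded by a function of $m,\kappa,\eps$ alone. For large $d$, each message therefore has at most $5d$ bits. \qed

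\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

All limits are taken as $d\to\infty$. The symbol $o_P(1)$ means convergence to zero in probability, and $O_P(1)$ means boundedness in probability. Implied constants may depend on anything except $d$.

Put $X_i=P_i-\I/k$, so that $\E X_i=0$, $\tr X_i=0$ and $\|X_i\|\le1$. A \emph{word} is a possibly empty sequence $w=(i_1,\dots,i_j)$ of players in which consecutive letters differ. We write $X_w=X_{i_j}\cdots X_{i_1}$, and $wi$ for $w$ with the letter $i$ appended. Words always have fixed length.

We use two facts about a single matrix $X=X_i$. The first is
\begin{equation}\label{eq:prior}
\E(u^\top Xv)^2\le2/d\qquad\text{for }\|u\|,\|v\|\le1 .
\end{equation}
To see this for unit $v$, note that $v^\top Xv$ is a centered Beta variable with variance at most $1/(2d)$. Given this variable, the remaining part of $Xv$ is centered and isotropic in $v^\perp$, with norm at most $1$.

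The second fact is concentration. If $\varphi$ is $\ell$-Lipschitz for the Frobenius norm, then for an absolute constant $c_0>0$,
\begin{equation}\label{eq:conc}
\Pr[\varphi(X)\ge\E\varphi(X)+a]\le\exp(-c_0da^2/\ell^2)\qquad(a\ge0).
\end{equation}
This is the same inequality for Haar measure on $SO(d)$ \cite[Theorem 5.17]{meckes}, composed with the $2$-Lipschitz map $O\mapsto OX^0O^\top$, where $X^0$ is any fixed value of $X$.

\subsection{What a transcript reveals about a projection}

The inputs that produce a given partial transcript form a product set $\mathcal R_1\times\dots\times\mathcal R_k$. Given the transcript, the $P_i$ are therefore still independent, and a bit written by player $i$ changes only the conditional law of $P_i$. We ignore transcripts of probability zero and put $\cI_i=-\ln\Pr[P_i\in\mathcal R_i]$.

A protocol with at most $\Lambda$ bits has at most $2^\Lambda$ complete transcripts. So, at its end,
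\begin{equation}\label{eq:info}
\E\sum_i\cI_i\le\Lambda,\qquad\Pr\Big[\sum_i\cI_i>\Lambda+a\Big]\le e^{-a}.
\end{equation}

\begin{lemma}\label{lem:info}
Let $\Pr[P_i\in\mathcal R]=e^{-\cI}$ and $M=\E[X_i\mid P_i\in\mathcal R]$. Then $\|M\|_F^2\le4k\cI/d$. Moreover, for every orthogonal projection $\Pi$,
\[
\|(\I-\Pi)M\Pi\|_F^2\le\frac{2\cI}{kd}\big(1+k\|\Pi M\Pi\|\big).
\]
\end{lemma}

\begin{proof}
Realize $P=P_i$ as the projection onto the row space of a standard Gaussian $r\times d$ matrix $G$, where $r=d/k$. Rotation invariance gives $\E[G^\top G\mid P]=dP$. The matrix $\hat P=M+\I/k$ is positive definite, because $Pv\ne0$ almost surely for each $v\ne0$. For symmetric $S\prec\I$, two applications of Jensen's inequality give
\[
e^{-\cI}e^{\frac d2\tr(\hat PS)}\le\E e^{\frac d2\tr(PS)}\le\E e^{\frac12\tr(G^\top GS)}=\det(\I-S)^{-r/2}.
\]
Take $S=\I-(k\hat P)^{-1}$, for which $\tr(\hat PS)=0$. This yields
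\begin{equation}\label{eq:det}
-\ln\det(\I+kM)\le2k\cI/d .
\end{equation}
Every eigenvalue $\theta$ of $M$ satisfies $0<1+k\theta\le k$, and so $-\ln(1+k\theta)\ge-k\theta+\theta^2/2$. Summing over eigenvalues and using $\tr M=0$ proves the first claim.

For the second claim, write $M$ in blocks, with index $1$ for the range of $\Pi$. Factor the determinant through the Schur complement, and apply $\ln\det A\le\tr(A-\I)$ to both factors:
\[
\ln\det(\I+kM)\le k\tr M-k^2\tr\big(M_{21}(\I+kM_{11})^{-1}M_{12}\big)\le-\frac{k^2\|M_{21}\|_F^2}{1+k\|M_{11}\|}.
\]
Combine this with \eqref{eq:det}.
\end{proof}

\subsection{Adding hints}

Let $\eta=d^{-1/2}$ and $\beta_1=\beta+1$. We enlarge the protocol as follows. After each original bit, its writer $i$ checks for unit vectors $u,v$ such that $u^\top X_iv$ has variance greater than $\eta$ given the board. If there are any, a fixed rule selects one pair. Player $i$ then writes a \emph{hint}: the cell that contains $u^\top X_iv$ in a fixed partition of $[-1,1]$ into $\lceil2/\sqrt\eta\rceil$ equal intervals. This is repeated until no such pair remains.

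If more than $d^{3/4}$ hints would be needed in total, the protocol aborts and outputs $0$. The hints take $O(d^{3/4}\ln d)$ bits, so for large $d$ the enlarged protocol has at most $\beta_1d$ bits.

A \emph{step} is one original bit together with the hints that follow it. Steps after termination are empty. For $0\le t\le T=\lfloor\beta d\rfloor$, let $\cF_t$ be generated by the board after $t$ steps, and put
\[
M_i(t)=\E[X_i\mid\cF_t],\qquad\Delta M_i(t)=M_i(t)-M_i(t-1).
\]
These martingales have three properties.
\begin{enumerate}
\item[(P1)] $M_i(0)=0$, $\|M_i(t)\|\le1$ and $\sum_i\E\|M_i(T)\|_F^2\le4k\beta_1$.
\item[(P2)] $\Delta M_i(t)=0$ unless player $i$ is the writer in step $t$.
\item[(P3)] Unless the protocol has aborted, $\operatorname{Var}(u^\top X_iv\mid\cF_t)\le\eta$ for all $i$ and all unit $u,v$. The probability of aborting is $O(d^{-1/4})$.
\end{enumerate}
Property (P1) follows from Lemma~\ref{lem:info} and \eqref{eq:info}, and (P2) follows from the product structure. The variance bound in (P3) holds at $t=0$ by \eqref{eq:prior}, and later by construction.

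To bound the probability of aborting, note that a hint reduces a variance greater than $\eta$ to at most $\eta/4$. It therefore changes the conditional mean of $X_i$ by at least $3\eta/4$ in conditional mean squared Frobenius norm. By (P1) and orthogonality of martingale increments, the expected number of hints is $O(1/\eta)=O(d^{1/2})$. Markov's inequality completes the proof of (P3).

The output is unchanged with probability tending to one. It thus suffices to prove the theorem for the enlarged protocol.

\subsection{Replacing the matrices by their conditional means}

For $w=(i_1,\dots,i_j)$, write $M_w=M_{i_j}(T)\cdots M_{i_1}(T)$.

\begin{lemma}\label{lem:mean}
If $\hat x$ is $\cF_T$-measurable and $\|\hat x\|=O(1)$, then $\langle\hat x,X_wb-M_wb\rangle=o_P(1)$ for every word $w$.
\end{lemma}

\begin{proof}
For a random vector $\xi$ and a $\sigma$-field $\mathcal H$, put $\omega(\xi\mid\mathcal H)=\E\big\|\E[\xi\xi^\top\mid\mathcal H]\big\|$. A small value means that $\xi$ is nearly orthogonal to every direction determined by $\mathcal H$. We first show that this property survives multiplication by another player's matrix.

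Let $\mathcal H$ be generated by the transcript of a protocol with $O(d\ln d)$ bits. Let $\xi$ be a function of this transcript and of $P_i$, with $\|\xi\|\le1$. Let player $i$ append the point $\tilde\xi$ nearest to $\xi$ in a fixed $1/d$-net of the unit ball. This takes $O(d\ln d)$ bits. Call the resulting $\sigma$-field $\mathcal H'$. We claim that, for $i'\ne i$,
\begin{equation}\label{eq:step}
\omega(X_{i'}\tilde\xi\mid\mathcal H')=O\big(\omega(\xi\mid\mathcal H)\ln d+1/d\big).
\end{equation}

Fix an atom of $\mathcal H$. On it, $\tilde\xi$ is independent of $X_{i'}$. Let $p(v)$ be the conditional law of $\tilde\xi$, and let $\Sigma=\sum_vp(v)vv^\top$. For each $v$, let $u(v)$ be a top unit eigenvector of $\E[X_{i'}vv^\top X_{i'}\mid\mathcal H]$. Define
\[
\varphi(X)=\Big(\sum_vp(v)\,\big(u(v)^\top Xv\big)^2\Big)^{1/2}.
\]
By independence, the left side of \eqref{eq:step} is the average over atoms of $\E[\varphi(X_{i'})^2\mid\mathcal H]$.

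The function $\varphi$ is a seminorm with $\varphi(X)^2\le\tr(X\Sigma X^\top)$, so it is $\|\Sigma\|^{1/2}$-Lipschitz. Under the unconditional law of $X_{i'}$, \eqref{eq:prior} gives $\E\varphi^2\le2/d$. Conditioning on the atom multiplies probabilities by at most $e^{\cI_{i'}}$. Integrating the tail bound \eqref{eq:conc} therefore gives
\[
\E[\varphi(X_{i'})^2\mid\mathcal H]\le\frac4d+\frac{2\|\Sigma\|(\cI_{i'}+1)}{c_0d}.
\]
By \eqref{eq:info}, $\cI_{i'}=O(d\ln d)$ outside an event of probability $e^{-d}$. On that event we use $\varphi(X_{i'})\le1$. Finally, $\E\|\Sigma\|\le2\omega(\xi\mid\mathcal H)+2/d^2$. This proves \eqref{eq:step}.

Now telescope:
\[
X_wb-M_wb=\sum_{l=1}^jX_{i_j}\cdots X_{i_{l+1}}\,\xi_l,\qquad
\xi_l=\big(X_{i_l}-M_{i_l}(T)\big)M_{(i_1,\dots,i_{l-1})}b .
\]
Each $\xi_l$ is a function of the transcript and of $P_{i_l}$. It has norm at most $1$, because $X_{i_l}-M_{i_l}(T)$ is a difference of two matrices lying between $0$ and $\I$. By (P3), $\omega(\xi_l\mid\cF_T)=O(d^{-1/4})$.

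Apply \eqref{eq:step} successively $j-l$ times, which is allowed because consecutive letters differ. We obtain a vector $\xi'$ within distance $j/d$ of the $l$-th summand, and a $\sigma$-field $\mathcal H\supseteq\cF_T$ with $\omega(\xi'\mid\mathcal H)=O(d^{-1/4}\ln^jd)$. Since $\hat x$ is $\mathcal H$-measurable, $\E\langle\hat x,\xi'\rangle^2\to0$.
\end{proof}

\subsection{Expanding the solution}

Let $q_j=\sum_{|w|=j}X_wb$. Put $e_0=b$ and $e_j=q_j/s^{j-1/2}$ for $j\ge1$.

\begin{lemma}\label{lem:spectral}
For fixed $j$ and $l$, the following limits hold in probability:
\[
\langle e_j,e_l\rangle\to\mathbf1_{j=l},\qquad\langle x^*,e_j\rangle\to a_j,\qquad\|x^*\|\to\rho .
\]
\end{lemma}

\begin{proof}
Let $H=\sum_iP_i=\I+\sum_iX_i$. We have $X_i^2=(2s-1)X_i+(s/k)\I$. The empty word has $k$ one-letter extensions, and every other word has $k-1$. Hence
\begin{align*}
He_0&=e_0+\sqrt s\,e_1,\\
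He_1&=\sqrt s\,e_0+2se_1+se_2,\\
He_j&=se_{j-1}+2se_j+se_{j+1}\qquad(j\ge2).
\end{align*}
So $e_j=\pi_j(H)b$, where $\pi_j$ is a polynomial of degree $j$ that does not depend on $d$.

Let $\mathcal J$ be the infinite symmetric tridiagonal matrix with these recurrence coefficients. Then $\pi_j(\mathcal J)$ maps the zeroth standard basis vector to the $j$-th. Consequently, when $\pi_j\pi_l$ is expanded in $\pi_0,\pi_1,\dots$, the coefficient of $\pi_0$ is $\mathbf1_{j=l}$. Lemma~\ref{lem:mean}, applied to the empty protocol, gives $\langle b,e_t\rangle=o_P(1)$ for $t\ge1$. Thus $\langle e_j,e_l\rangle=\langle b,(\pi_j\pi_l)(H)b\rangle\to\mathbf1_{j=l}$.

The definitions of $\lambda$ and $a_j$ give, for every $l\ge1$,
\[
(H+z\I)\sum_{j\le l}a_je_j=b+sa_le_{l+1}-sa_{l+1}e_l .
\]
Since $H\succeq0$, it follows that $\|x^*-\sum_{j\le l}a_je_j\|\le2|a_l|/z+o_P(1)$. Letting $l$ grow proves the other two limits.
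\end{proof}

\subsection{Ordering the factors in time}

For a vector or matrix martingale $Z$ adapted to $(\cF_t)$, let
\[
\mathcal Q_t(Z)=\sum_{t'\le t}\E\big[\|\Delta Z(t')\|_F^2\mid\cF_{t'-1}\big].
\]
Call $Z$ \emph{tame} if $\|Z(0)\|_F=O(1)$ and $\mathcal Q_T(Z)=O_P(1)$. By (P1), each $M_i$ is tame. For a fixed $\zeta>0$, the \emph{$\zeta$-times} of $Z$ are
\[
\tau_0=0,\qquad\tau_{l+1}=\min\{t>\tau_l:\|Z(t)-Z(\tau_l)\|_F>\zeta\},
\]
with $\min\emptyset=\infty$. We use two standard facts.
\begin{enumerate}
\item[(T1)] If $\mathcal Q_T(Z)=o_P(1)$, then $\max_t\|Z(t)-Z(0)\|_F=o_P(1)$.
\item[(T2)] If $Z$ is tame, then $\max_t\|Z(t)\|_F$ and the number of finite $\zeta$-times are both $O_P(1)$.
\end{enumerate}
To prove them, stop $Z$ at the last time with $\mathcal Q_t(Z)\le a$. This is a stopping time because $\mathcal Q_t$ is predictable. The stopped martingale has total variance at most $a$. Doob's inequality bounds its maximum, and it has at most $1+a/\zeta^2$ finite $\zeta$-times in expectation. It coincides with $Z$ unless $\mathcal Q_T(Z)>a$.

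The next lemma says that new information almost never links two directions that are already known.

\begin{lemma}\label{lem:old}
Let $A$ be a tame matrix or vector martingale with $d$ rows, and let $y$ be a tame vector martingale. For every $i$,
\[
\sum_{t\le T}\E\big[\|A(t-1)^\top\Delta M_i(t)\,y(t-1)\|^2\mid\cF_{t-1}\big]=o_P(1).
\]
\end{lemma}

\begin{proof}
Let $\tau_l$ be the $\zeta$-times of the pair $Z=(A,y)$, and let $D=\max_t\|Z(t)\|_F$. For $\tau_l\le t-1<\tau_{l+1}$, replace $Z(t-1)$ by $Z(\tau_l)$. This changes the vector inside the norm by at most $2\zeta D\|\Delta M_i(t)\|_F$. So the sum is at most
\[
8\zeta^2D^2\mathcal Q_T(M_i)+2\sum_{l:\,\tau_l<\infty}U_l,
\]
where
\[
U_l=\sum_{t>\tau_l}\E\big[\|A(\tau_l)^\top\Delta M_i(t)\,y(\tau_l)\|^2\mid\cF_{t-1}\big].
\]
If the protocol has aborted by time $\tau_l$, then $U_l=0$. Otherwise, $\E[U_l\mid\cF_{\tau_l}]$ is at most the conditional variance of $A(\tau_l)^\top X_i\,y(\tau_l)$. By (P3), applied to each column of $A(\tau_l)$, this is at most $\eta\|Z(\tau_l)\|_F^4$.

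Hence $U_l=o_P(1)$ for each fixed $l$, and by (T2) the whole sum over $l$ is $o_P(1)$. The factor $D^2\mathcal Q_T(M_i)$ is $O_P(1)$ and does not depend on $\zeta$. Let $\zeta\to0$.
\end{proof}

Define time-ordered versions of $M_wb$ by
\[
v_\emptyset(t)=b,\qquad v_{wi}(t)=\sum_{t'\le t}\Delta M_i(t')\,v_w(t'-1).
\]
We have $\mathcal Q_T(v_{wi})\le\mathcal Q_T(M_i)\max_t\|v_w(t)\|^2$. By induction, every $v_w$ is tame.

\begin{lemma}\label{lem:order}
(a) For every word $w$, $\|M_wb-v_w(T)\|=o_P(1)$.

(b) Let $w,w'$ be words that do not end in $i$, possibly empty, and let $\tau,\tau'\le T$ be stopping times. Then $v_{w'}(\tau')^\top M_i(T)\,v_w(\tau)=o_P(1)$.
\end{lemma}

\begin{proof}
Take $w,\tau$ as in (b), and put
\[
y(t)=v_w(t\wedge\tau),\qquad u(t)=\sum_{t'\le t}\Delta M_i(t')\,y(t'-1).
\]
Both are tame. Either $y$ is constant, or $w=\bar wi'$ with $i'\ne i$ and
\[
\Delta y(t)=\mathbf1_{t\le\tau}\,\Delta M_{i'}(t)\,v_{\bar w}(t-1).
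\]
By (P2), $\Delta M_i(t)\Delta y(t)=0$. Summation by parts gives
\[
M_i(T)y(T)-u(T)=\sum_{t\le T}M_i(t-1)\,\Delta y(t).
\]
The right side is a martingale sum. Lemma~\ref{lem:old} with $A=M_i$, together with (T1), shows that
\begin{equation}\label{eq:parts}
\|M_i(T)y(T)-u(T)\|=o_P(1).
\end{equation}
For $\tau=T$ this reads $\|M_i(T)v_w(T)-v_{wi}(T)\|=o_P(1)$. Since $\|M_i(T)\|\le1$, part (a) follows by induction on the length of the word.

For (b), put $y'(t)=v_{w'}(t\wedge\tau')$. The process $u$ moves only when player $i$ writes, and $y'$ never moves in such a step. Since $u(0)=0$,
\[
y'(T)^\top u(T)=\sum_{t\le T}y'(t-1)^\top\Delta M_i(t)\,y(t-1)+\sum_{t\le T}u(t-1)^\top\Delta y'(t).
\]
Both sums are $o_P(1)$ by Lemma~\ref{lem:old} and (T1). Together with \eqref{eq:parts} and $\|y'(T)\|=O_P(1)$, this proves (b).
\end{proof}

\subsection{Progress per bit}

Let $V_j=\sum_{|w|=j}v_w$. Let $V_{j,i}$ be the part of this sum over words that end in $i$, with $V_{0,i}=0$, and let $Y_{j,i}=V_j-V_{j,i}$. For a fixed integer $J'\ge1$, define the potential
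\[
\Phi(t)=\sum_{j=0}^{J'}64^j\Big(\|V_j(t)\|^2+\sum_i\|V_{j,i}(t)\|^2\Big).
\]
Then $\Phi(0)=1$ and $\Phi(t)\ge1$.

\begin{lemma}\label{lem:speed}
$\limsup_{d\to\infty}\E\ln\Phi(T)\le1024\,\beta_1/k$.
\end{lemma}

\begin{proof}
\textbf{Step 1: growth of the potential.}
Let $Z$ be the concatenation of all vectors $8^jV_j$ and $8^jV_{j,i}$ with $j\le J'$. It is a tame martingale, and $\Phi=\|Z\|^2$. Put
\[
\Sigma_i(t)=\frac1{2\Phi(t)}\sum_{j<J'}64^j\,Y_{j,i}(t)Y_{j,i}(t)^\top .
\]
Since $\|Y_{j,i}\|^2\le2\|V_j\|^2+2\|V_{j,i}\|^2$, we can write $\Sigma_i=\Xi\Xi^\top$, where $\Xi$ is the image of $Z/\|Z\|$ under a fixed linear map that does not increase the Frobenius norm. In particular $\Sigma_i\preceq\I$. Normalization is nonexpansive outside the unit ball, so
\begin{equation}\label{eq:lip}
\|\Sigma_i(t)-\Sigma_i(t')\|\le2\|Z(t)-Z(t')\| .
\end{equation}

When player $i$ writes in step $t$, the only increments are
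\[
\Delta V_{j+1}(t)=\Delta V_{j+1,i}(t)=\Delta M_i(t)\,Y_{j,i}(t-1).
\]
Hence
\[
\|\Delta Z(t)\|^2=256\,\Phi(t-1)\sum_i\tr\big(\Delta M_i(t)\Sigma_i(t-1)\Delta M_i(t)\big).
\]
Use $\ln\Phi(t)-\ln\Phi(t-1)\le\Delta\Phi(t)/\Phi(t-1)$ and $\E[\Delta\Phi(t)\mid\cF_{t-1}]=\E[\|\Delta Z(t)\|^2\mid\cF_{t-1}]$. This gives
\begin{equation}\label{eq:drift}
\E\ln\Phi(T)\le256\sum_iD_i,\qquad D_i=\E\sum_{t\le T}\tr\big(\Delta M_i(t)\Sigma_i(t-1)\Delta M_i(t)\big).
\end{equation}

\textbf{Step 2: passing to a single subspace.}
Fix $\zeta>0$, and let $\tau_l$ be the $\zeta$-times of $Z$. Define
\[
S_i(t)=\sum_{l:\,\tau_l\le t}\Sigma_i(\tau_l),\qquad\Gamma_i(t)=\I-(\I+S_i(t))^{-1}.
\]
Inversion reverses the order of positive definite matrices. So $\Gamma_i(t)$ increases with $t$, and $\Gamma_i(t)\succeq\frac12\Sigma_i(\tau_l)$ whenever $\tau_l\le t$. With \eqref{eq:lip}, this gives $\Sigma_i(t)\preceq2\Gamma_i(t)+2\zeta\I$.

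As $\Gamma_i$ is adapted and increasing, and $M_i$ is a martingale,
\[
\E\tr\big(M_i\Gamma_iM_i\big)(t)\ge\E\tr\big(M_i\Gamma_iM_i\big)(t-1)+\E\tr\big(\Delta M_i(t)\Gamma_i(t-1)\Delta M_i(t)\big).
\]
For the rest of the proof, $M_i$, $S_i$ and $\cI_i$ denote values at time $T$. Let $\Pi_i$ be the spectral projection of $S_i$ for the eigenvalues that are at least $\zeta$. Then $\Gamma_i(T)\preceq\Pi_i+\zeta\I$. Summing the last display over $t$, we obtain
\begin{equation}\label{eq:Di}
D_i\le2\,\E\|M_i\Pi_i\|_F^2+4\zeta\,\E\|M_i\|_F^2 .
\end{equation}

\textbf{Step 3: the diagonal block vanishes.}
Since $\Pi_i\preceq S_i/\zeta$ and $\Phi\ge1$,
\begin{align*}
\|\Pi_iM_i\Pi_i\|_F^2&\le\zeta^{-2}\tr(S_iM_iS_iM_i)\\
&\le\zeta^{-2}\sum_{l,l'}\ \sum_{j,j'<J'}64^{j+j'}\big(Y_{j,i}(\tau_l)^\top M_iY_{j',i}(\tau_{l'})\big)^2,
\end{align*}
where $l,l'$ run over the finite $\zeta$-times. Each $Y_{j,i}$ is a fixed finite sum of vectors $v_w$ with $w$ not ending in $i$. By Lemma~\ref{lem:order}(b), applied at $\tau_l\wedge T$ and $\tau_{l'}\wedge T$, each term is $o_P(1)$. By (T2), the number of terms is $O_P(1)$. Thus $\|\Pi_iM_i\Pi_i\|_F=o_P(1)$.

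\textbf{Step 4: the information bound.}
The projection $\Pi_i$ is determined by the transcript, so Lemma~\ref{lem:info} applies to it:
\[
\|M_i\Pi_i\|_F^2\le\frac{2\cI_i}{kd}+\Big(\|\Pi_iM_i\Pi_i\|_F^2+\frac{2\cI_i}d\|\Pi_iM_i\Pi_i\|\Big).
\]
The bracket is $o_P(1)$. It is also at most $(4k+2)\cI_i/d$, which is uniformly integrable by \eqref{eq:info}. Its expectation therefore tends to zero. Now \eqref{eq:info}, \eqref{eq:Di} and (P1) give
\[
\limsup_{d\to\infty}\sum_iD_i\le\frac{4\beta_1}k+16\zeta k\beta_1 .
\]
Let $\zeta\to0$ and substitute into \eqref{eq:drift}.
\end{proof}

\subsection{End of the proof}

Lemma~\ref{lem:spectral} gives $\|x^*\|\to\rho$. The formula for $a_j$ gives $\sum_{j\ge J}a_j^2\ge\lambda^{2J}\rho^2$. Choose $J'$ such that $\big(\sum_{j=J}^{J'}a_j^2\big)^{1/2}\ge0.9\,\lambda^J\rho$.

By Lemmas~\ref{lem:mean} and \ref{lem:order}(a), $\langle\hat x,q_j\rangle=\langle\hat x,V_j(T)\rangle+o_P(1)$. Since $s\ge1/2$ and $\|\hat x\|\le2\rho$,
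\[
|\langle\hat x,e_j\rangle|\le2\rho\cdot2^j\|V_j(T)\|+o_P(1).
\]
The vectors $e_J,\dots,e_{J'}$ are asymptotically orthonormal. Bessel's inequality and Lemma~\ref{lem:spectral} therefore yield
\begin{equation}\label{eq:final}
\|\hat x-x^*\|\ge0.9\,\lambda^J\rho-2\rho\Big(\sum_{j=J}^{J'}4^j\|V_j(T)\|^2\Big)^{1/2}-o_P(1).
\end{equation}

\emph{Case (a).} For $w=(i_1,\dots,i_j)$,
\[
v_w(T)=\sum_{t_1<\dots<t_j}\Delta M_{i_j}(t_j)\cdots\Delta M_{i_1}(t_1)\,b .
\]
By (P2), a nonzero term requires at least $j$ phases. Hints add no phases. So $V_j(T)=0$ for $j\ge J$, and \eqref{eq:final} proves the claim.

\emph{Case (b).} By Lemma~\ref{lem:speed} and Markov's inequality, $\ln\Phi(T)\le4096\beta_1/k$ with probability at least $3/4-o(1)$. On this event, the choice of $J$ gives $\sqrt{\Phi(T)}\le2^J/16$. Using $\lambda\ge1/2$, the subtracted term in \eqref{eq:final} is at most
\[
2\rho\,4^{-J}\sqrt{\Phi(T)}\le2^{-J}\rho/8\le\lambda^J\rho/8 .
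\]
This proves the theorem. \qed

\section{Proofs of Theorems~\ref{thm:bits} and \ref{thm:rounds}}\label{app:red}

We first allow randomness and an output that is known to only one player.

\begin{lemma}\label{lem:red}
There are absolute constants $c_1,z_0>0$ with the following property. Fix $k\ge2$, $z\le z_0$, $\eps\le2^{-12}$ and $\beta>0$. Suppose that, for infinitely many multiples $d$ of $k$, there is a randomized protocol for \eqref{eq:hard} with at most $\beta d$ bits, after which one fixed player can compute $\hat x$ with
\[
\Pr\big[\|\hat x-x^*\|\le2\rho\sqrt\eps\,\big]\ge\tfrac12-o(1).
\]
Then $\beta\ge c_1kz^{-1/2}\ln\frac1\eps$. If these protocols have at most $p$ phases, then also $p\ge c_1z^{-1/2}\ln\frac1\eps$.
\end{lemma}

\begin{proof}
By averaging, we may fix the seed. Let the player project $\hat x$ onto the ball of radius $2\rho$, and then write the nearest point of a $2\rho\sqrt\eps$-net of that ball. This adds at most one phase and at most $d\log_2(3/\sqrt\eps)+1$ bits.

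The ball contains $x^*$ with probability tending to one. So the written point is within $4\rho\sqrt\eps$ of $x^*$ with probability at least $1/2-o(1)$. Theorem~\ref{thm:core} then forces $\lambda^J\le8\sqrt\eps$. By \eqref{eq:lambda} and $\eps\le2^{-12}$,
\[
J\ge\frac{\ln(1/(64\eps))}{2\sqrt{2z}}\ge\frac{\ln(1/\eps)}{6\sqrt z}.
\]
This holds for $J=p+2$. It also holds for the value of $J$ in case (b), which is at most $5+3000\big(\beta+\log_2(3/\sqrt\eps)+2\big)/k$. In both expressions, the terms that involve neither $p$ nor $\beta$ are at most an absolute constant times $\ln\frac1\eps$. They are absorbed by choosing $z_0$ small.
\end{proof}

Both proofs below are by contradiction: we assume that the claimed bound fails for infinitely many $d$. We take $f_{ij}=F_i$, so the instances belong to the class for every $n$. We may assume $R=2\rho$ by rescaling. If $k$ does not divide $d$, we place $P_i$ and $b$ in the first $k\lfloor d/k\rfloor\ge d/2$ coordinates, which costs a factor of $2$ in $c$.

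\subsection{Proof of Theorem~\ref{thm:bits}}

Take $k=m$ and
\[
F_i(x)=\frac{L-\mu}2\,x^\top P_ix+\frac\mu2\|x\|^2-\frac{L-\mu}m\langle b,x\rangle .
\]
Assumption~\ref{as:f} holds, and the minimizer is \eqref{eq:hard} with $z=m/(\kappa-1)$. For large $C$, we have $z\le z_0$.

All nodes have the same gradient at the origin, so $\|\nabla F_i(0)\|=\|\nabla F(0)\|/m\le L\|x^*\|$. Hence Assumption~\ref{as:scale} holds whenever $\|x^*\|\le2\rho$, an event whose probability tends to one. On the remaining inputs, stop the protocol when it reaches its bit budget.

A protocol with accuracy $\eps$ and $N_b\le\beta d$ now satisfies the hypothesis of Lemma~\ref{lem:red}. Therefore
\[
\beta\ge c_1\sqrt{m(\kappa-1)}\,\ln\frac1\eps .
\]
For small $c$, this is false at $\beta=c\sqrt{m\kappa}\ln\frac1\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}

\textbf{Functions.} Split $m=3h$ nodes into groups $\cV_0,\cV_1,\cV_2$ of size $h$. Take $k=2$ and $P_0=0$, and give every node in $\cV_i$ the function
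\[
\frac{L-\mu}2\,x^\top P_ix+\frac\mu2\|x\|^2-\frac{L-\mu}3\langle b,x\rangle .
\]
The minimizer is \eqref{eq:hard} with $z=3/(\kappa-1)$. Assumptions~\ref{as:f} and \ref{as:scale} are checked as above.

\textbf{Time-varying network.} Let $h=\lfloor\chi/12\rfloor$. The group $\cV_2$ forms a fixed star with center $o$. In round $t$, the set $\cV_0\cup\cV_1$ forms a star with center $o_t$, where $o_t$ runs cyclically through $\cV_0$. One further edge joins $o_t$ to $o$.

Give this last edge weight $h$ and every other edge weight $1$. Let $\mathcal L$ be the weighted Laplacian. Weighted degrees are at most $3h$, so $\|\mathcal L\|\le6h$. For $u\perp\mathbf1$,
\[
\|u\|^2\le\sum_v(u_v-u_{o_t})^2\le2u^\top\mathcal Lu ,
\]
where we used $(u_v-u_{o_t})^2\le2(u_v-u_o)^2+2(u_o-u_{o_t})^2$ for $v\in\cV_2$. Thus the eigenvalues of $W(t)=\mathcal L/(6h)$ on $\mathbf1^\perp$ lie in $[1/(12h),1]$, and Assumption~\ref{as:net} holds.

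\textbf{The term $d/B$.} Player 1 simulates $\cV_0\cup\cV_1$, and player 2 simulates $\cV_2$. Exactly one link joins these sets in each round, so the simulation writes $2BN_c$ bits. Lemma~\ref{lem:red} gives $BN_c\ge c'd\sqrt\kappa\ln\frac1\eps$ for large $d$, where $c'>0$ is absolute.

\textbf{The term $\chi$.} Divide time into windows of $h$ rounds. We maintain the invariant that, at the start of each window, all earlier messages can be computed from the board and the seed.

Within a window the centers $o_t$ are distinct. Before its turn as center, a node of $\cV_0$ hears in this window only from earlier centers, during their turns. Its own function is public. By induction, everything that $o_t$ sends in round $t$ is determined by the board at the start of the window.

Nodes of $\cV_1$ hear only from the current center. Nodes of $\cV_2$ hear only from the current center and from each other. So player $i$ can compute all messages sent by $\cV_i$ during the window without help. The two players write these messages in turn. All remaining messages come from $\cV_0$ and can then be computed by both players, which restores the invariant.

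The resulting protocol has at most $2\lceil N_c/h\rceil$ phases and at most $m^2KdN_c$ bits, and one fixed player can compute the output. If $N_c\le c'h\sqrt\kappa\ln\frac1\eps$, the number of bits is at most $\beta d$ for some $\beta$ independent of $d$. The bound on phases in Lemma~\ref{lem:red} then gives a contradiction for small $c'$ and large $C$. Averaging the two lower bounds proves the time-varying case.

\textbf{Static network.} Let $h=\lfloor\sqrt\chi/3\rfloor$, and arrange the nodes on a path in the order $\cV_1,\cV_0,\cV_2$. Let $W$ be one quarter of its Laplacian. The nonzero eigenvalues of $W$ lie in $[m^{-2},1]$, and $m^2\le\chi$, so Assumption~\ref{as:net} holds.

One link separates $\cV_2$ from the rest of the network. The distance between $\cV_1$ and $\cV_2$ exceeds $h$, so neither group can influence the other within a window of $h$ rounds. Both simulations therefore apply, and they give the bound with $\sqrt\chi$ in place of $\chi$. \qed

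\end{document}
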